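# Learning Bayesian Networks is NP-Complete Even When the Prior Network is a Chain or Has No Arcs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
The BDe metric scores a network structure using a database and a prior network. Chickering (1996) proved that maximizing it is NP-hard with a single case in the database, by encoding an arbitrary graph in a prior network with hidden nodes. We ask how much of that prior network is needed. We show that learning from one case is NP-complete when the prior network is a fully observed Markov chain with three states, and is polynomial with two states. When the prior network has no arcs at all, eight cases make the problem NP-complete for every fixed bound $K\ge2$ on the number of parents. With no arcs and no bound on parents, two cases are easy and three are NP-complete. All results hold with a uniform prior over structures.

## 1 Introduction

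A user of the BDe metric (Heckerman et al., 1995) describes prior knowledge by a *prior network* and an equivalent sample size $N'$. The prior network defines a distribution $P$ over the variables $U=\{x_1,\dots,x_n\}$. Given complete cases $D=(C_1,\dots,C_m)$, the learner searches for a structure $G$ of high posterior probability.

We use the following form of the metric. For $S\subseteq U$, let $C_l[S]$ be the restriction of $C_l$ to $S$, and let $n_l(S)$ count the earlier cases that agree with $C_l$ on $S$. Let $\Pi_i$ be the parents of $x_i$ in $G$. With a uniform prior over structures, expanding the Gamma functions in the usual formula gives

$$M(D,G)=\prod_{i=1}^n\frac{F(\Pi_i\cup\{x_i\})}{F(\Pi_i)},\qquad F(S)=\prod_{l=1}^m\bigl(N'P(C_l[S])+n_l(S)\bigr).\tag{1}$$

We call the $i$th factor the *local score* of $x_i$. For one case, it is the probability under $P$ of the observed value of $x_i$ given the observed values of its parents.

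**K-LEARN**
INSTANCE: A prior network over $U$ with strictly positive rational parameters, a database $D$, and positive rationals $N'$ and $p$.
QUESTION: Is $M(D,G)\ge p$ for some structure $G$ with at most $K$ parents per node?

We allow $K=\infty$.

Heckerman et al. (1995) solve the case $K=1$ in polynomial time. Chickering (1996) proves NP-completeness for $K=2$ with one case. His prior network has hidden nodes and contains a copy of a feedback arc set instance. For $K>2$, he gives zero prior probability to structures in which a node has more than two parents.

Chickering et al. (2003) note this reliance on a "complicated prior network". They prove hardness for $K\ge3$ in the large-sample limit, where the generating distribution encodes the instance. Meek (2001) proves that learning a path is hard with uninformative priors, using a database of quadratic size. Koivisto (2006) proves that choosing one parent set is hard for several non-Bayesian scores, again with a growing database. Each of these reductions needs either a complicated prior network or an unbounded number of cases. On the positive side, learning is polynomial when the candidate edges form a graph of bounded treewidth (Ordyniak and Szeider, 2013; see also Ganian and Korchemna, 2021).

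One might therefore expect learning to be easy when the prior network is simple *and* the cases are few. We show that it is hard, and we locate two exact thresholds.

| Prior network | Cases | Parents | Complexity |
|---|---|---|---|
| chain, two states | 1 | any $K\ge1$ | polynomial (Theorem 10) |
| chain, three states | 1 | any $2\le K\le\infty$ | NP-complete (Theorem 5) |
| no arcs | at most 2 | any $K\ge1$ | polynomial (Theorem 11) |
| no arcs, two states | 3 | $K=\infty$ | NP-complete (Theorem 12) |
| no arcs, five states | 8 | any fixed $2\le K<\infty$ | NP-complete (Theorem 8) |

All our prior networks are forests without hidden nodes. Equation 1 can therefore be evaluated in polynomial time, and every problem below is in NP.

## 2 K-LEARN is NP-Complete for a Three-State Chain

Under a chain, the local score of a node depends only on its nearest parent in each direction. We use one of these parents to link nodes into sequences. We use the other to make a node wait for a signal from the far end of the chain. The sequences then deadlock, and breaking the deadlock cheaply requires a set cover. Deadlock problems with arbitrary AND/OR waiting conditions are known to be hard (Jain et al., 2005). Here, all waiting conditions must pass through a single three-state variable.

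### 2.1 Reduction from SET COVER to K-LEARN

We start from the following NP-complete problem (Garey and Johnson, 1979).

**SET COVER**
INSTANCE: A family of sets with union $\{1,\dots,q\}$, and a positive integer $\kappa$.
QUESTION: Do at most $\kappa$ of the sets cover $\{1,\dots,q\}$?

Put
$$T=(\kappa+1)q+1,\qquad W=\kappa T+1,\qquad H=T+W.$$

We identify the variables with their positions $1,\dots,n$ in the chain. An initial segment of the chain is its *left side*, and the rest is its *right side*. *Outward* means leftward for a left node and rightward for a right node, and *inward* is the opposite direction. Each node $i$ has a *color*, red or blue, and a *level* $\ell_i\in\{0,\dots,T\}$. We write $\mathsf R_k$ and $\mathsf B_k$ for red and blue nodes of level $k$.

Each side is divided into intervals called *runs*. We list runs, and the nodes within them, from the outside inward. Exponents denote repetition.

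* The left side begins with the one-node run $a=\mathsf R_0$. Its only other run is the *clock*
$$(\mathsf B_1\mathsf R_1)^W(\mathsf B_2\mathsf R_2)^W\cdots(\mathsf B_q\mathsf R_q)^W\,\mathsf B_T.$$
We call $(\mathsf B_k\mathsf R_k)^W$ *block $k$* of the clock and denote its first node by $y_k$. The last node of the clock is $y_{q+1}$.
* The right side begins with the one-node runs $b=\mathsf R_0$ and $b'=\mathsf B_T$. It then has one *set run* for each set $S$ in the family. This run consists of $\mathsf R_0$ followed, for each $k\in S$ in increasing order, by its *block $k$*:
$$(\mathsf B_k\mathsf R_0)^{W-1}\,\mathsf B_k\mathsf R_k.$$

Colors alternate within every run. If $i$ is not first in its run, its *predecessor* $i^-$ is its outward neighbor. Add two *endpoints* $0$ and $n+1$, which belong to no side or run. For distinct $i,j\in\{0,\dots,n+1\}$, define

$$c(i,j)=\begin{cases}H&\text{if $i,j$ are consecutive in a run,}\\-H-\min(\ell_i,\ell_j)&\text{if $i,j$ are on opposite sides and have the same color,}\\0&\text{otherwise.}\end{cases}$$

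We now construct the prior network. Each variable has states $*$, red and blue. For $i<j$, a *route* from $i$ to $j$ is an assignment of states to positions $i,\dots,j$ with $*$ at both ends. Its *length* is $4H$ for each interior position in state $*$, plus the following amount for each step from a position $k$ to $k+1$.

| Step | Length |
|---|---|
| $*$ to $*$ | $-c(k,k+1)$ |
| $*$ to color $s$ | $H+\ell_k$ if $k$ is a left node whose color is not $s$; otherwise $0$ |
| color $s$ to $*$ | $H+\ell_{k+1}$ if $k+1$ is a right node of color $s$; otherwise $0$ |
| a color to itself | $0$ |
| a color to the other color | $2H$ |

Let $\beta=\rho\,3^{3n^2}$, where $\rho\ge2$ is an integer; $\rho=2$ suffices for NP-hardness. Let $Z_{ij}$ be the sum of $\beta^{-\text{length}}$ over all routes from $i$ to $j$. An assignment to $U$ is a route from $0$ to $n+1$, and we give it probability $\beta^{-\text{length}}/Z_{0,n+1}$.

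This distribution is a product of positive factors on consecutive variables, so it is a positive Markov chain. The usual backward recursion computes its transition probabilities, which have $O(nH\log\beta)$ bits. The database is the single case $(*,\dots,*)$, and $N'=1$.

Given a structure and a node $i$, let $o$ and $r$ be its nearest parents in the outward and inward directions. If there is no parent in a direction, use the endpoint in that direction. Define
$$\operatorname{gain}(i)=c(o,i)+c(i,r)-c(o,r).\tag{2}$$
Define also the *ideal gain*
$$I_i=\begin{cases}0&i\in\{a,b\},\\H&i\in\{b',y_1\},\\H+T&i\text{ is first in a set run},\\2H+\ell_{i^-}&i\text{ has a predecessor}.\end{cases}$$
The *loss* of $i$ is the integer $I_i-\operatorname{gain}(i)$. Let $\operatorname{loss}(G)$ be the sum of all losses, and put $J=\sum_iI_i-4Hn$. The next two lemmas are proved in Section 2.3.

**Lemma 1** *Every structure $G$ satisfies*
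$$3^{-n^2}\beta^{J-\operatorname{loss}(G)}\le M(D,G)\le3^{2n^2}\beta^{J-\operatorname{loss}(G)}.$$

**Lemma 2** *In every structure all losses are nonnegative, and the following hold.*

1. *If $i^-$ exists and is not a parent of $i$, then $i$ has loss at least $W$.*
2. *If $i^-$ has level $k\ge1$ and $i$ has loss zero, then $i$ has a parent on the opposite side with the color of $i^-$ and level at least $k$.*
3. *The first node of a set run has loss at least $T-q$ unless $y_{q+1}$ is one of its parents.*

We complete the instance by setting $p=3^{-n^2}\beta^{J-\kappa T}$. For $\rho=2$, the construction takes polynomial time.

### 2.2 Proof of NP-Hardness

**Theorem 3** *If there is a cover by at most $\kappa$ sets, then some structure with at most two parents per node has loss at most $\kappa T$.*

**Proof:** Call the runs of the covering sets *chosen*. Give $a$ and $b$ no parents, and assign the other parents as follows.

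| Node $i$ | Parents |
|---|---|
| $b'$ or $y_1$ | $a$ and $b$ |
| first node of a chosen run | $b'$ and $y_1$ |
| first node of another set run | $b'$ and $y_{q+1}$ |
| clock node after $\mathsf B_k$ | $i^-$ and $b'$ |
| clock node after $\mathsf R_k$ | $i^-$ and the last node of block $k$ of some chosen run |
| set-run node after $\mathsf B_k$ | $i^-$ and $y_k$ |
| set-run node after $\mathsf R_0$ | $i^-$ and $a$ |
| set-run node after $\mathsf R_k$, $k\ge1$ | $i^-$ and the last node of block $k$ of the clock |

The structure is acyclic, because it has the following topological order. Begin with $a,b,b',y_1$ and the first nodes of the chosen runs. For $k=1,\dots,q$, append block $k$ of every chosen run that has one, then the rest of block $k$ of the clock, and then $y_{k+1}$. End with the remaining set runs.

In each row, the two parents lie on opposite sides and share a color different from that of $i$. By Equation 2, the first node of a chosen run has gain $H+1$, and every other node has its ideal gain. The total loss is at most $\kappa(T-1)$. □

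**Theorem 4** *If some structure, with any number of parents per node, has loss at most $\kappa T$, then there is a cover by at most $\kappa$ sets.*

**Proof:** Fix a topological order. The total loss is less than $W$, so by Lemma 2(1) every run appears in its listed order. For the same reason, any $W$ nodes include one of loss zero. Call a set *early* if the first node of its run precedes $y_{q+1}$.

Fix an element $k$. There are $W$ clock nodes whose predecessor is an $\mathsf R_k$, and the last of them is $y_{k+1}$. One of them has loss zero. By Lemma 2(2), some red node $v$ on the right, of level $k'\ge k$, precedes $y_{k+1}$. This node ends block $k'$ of the run of some set $S$ containing $k'$.

That block has $W$ nodes whose predecessor is a $\mathsf B_{k'}$, and the last of them is $v$. Applying Lemma 2(2) again, we find a blue node on the left, of level at least $k'$, that precedes $v$ and hence $y_{k+1}$. But the blue left nodes that precede $y_{k+1}$ have level at most $k$. Thus $k'=k$, and $S$ is an early set containing $k$.

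The early sets therefore form a cover. If there were more than $\kappa$ of them, Lemma 2(3) would give a loss of at least $(\kappa+1)(T-q)=\kappa T+1$. □

**Theorem 5** *For every $2\le K\le\infty$, K-LEARN is NP-complete with one case and a prior network that is a chain of three-state variables. Moreover, for every $0<\delta<1$, it is NP-hard to approximate the maximum score within a factor $2^{L^{1-\delta}}$, where $L$ is the length of the instance.*

**Proof:** If a cover of the required size exists, Theorem 3 and Lemma 1 give a structure with at most two parents per node and score at least $p$. Otherwise, by Theorem 4 and Lemma 1, every structure has score at most
$$3^{2n^2}\beta^{J-\kappa T-1}=p/\rho.$$

For the second claim, we have $L\le\nu\log_2\rho$ for an integer $\nu\ge2$ that is polynomial in the size of the SET COVER instance. Take $\log_2\rho=\nu^d$ with $d=\lceil1/\delta\rceil$. The reduction remains polynomial, and $L^{1-\delta}\le\nu^{(d+1)(1-\delta)}<\log_2\rho$. □

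### 2.3 Proof of Lemmas

**Proof of Lemma 1:** We first show that the shortest route from $i$ to $j$ has length $-c(i,j)$. For $j=i+1$ there is only one route, and the claim holds by definition.

For $j>i+1$, consider the two routes whose interior has a single color. Only their first and last steps contribute to their lengths.

* Suppose $i$ is not a left node, or $j$ is not a right node. Then one of these steps is free for both colors and the other is free for at least one. The minimum is $0$.
* Suppose $i$ is left, $j$ is right, and their colors differ. The route using the color of $i$ has length $0$.
* Suppose $i$ is left, $j$ is right, and their colors agree. The two lengths are $H+\ell_i$ and $H+\ell_j$.

In each case the minimum is $-c(i,j)$, which is less than $2H$. Any other route without an interior $*$ changes color and has length at least $2H$. A route with $e\ge1$ interior stars has at most $e+1$ steps of negative length, each equal to $-H$. Its length is at least $4He-(e+1)H\ge2H$. This proves the claim, and consequently
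$$\beta^{c(i,j)}\le Z_{ij}\le3^n\beta^{c(i,j)}.$$

The probability that positions $i_1<\dots<i_k$ are all in state $*$ is
$$\beta^{-4Hk}\,Z_{0,i_1}Z_{i_1,i_2}\cdots Z_{i_k,n+1}/Z_{0,n+1}.$$
If $u<i<v$ are the nearest parents of $i$, or endpoints where there are none, the local score of $i$ is therefore $\beta^{-4H}Z_{ui}Z_{iv}/Z_{uv}$. This lies between $3^{-n}$ and $3^{2n}$ times $\beta^{\operatorname{gain}(i)-4H}$. Multiplying over $i$ proves the lemma. □

**Proof of Lemma 2:** The term $c(o,i)$ equals $H$ if $o=i^-$ and is zero otherwise. Write $E=c(i,r)-c(o,r)$ for the rest of the gain.

If $r$ is not on the side opposite to $i$, then $c(o,r)=0$, because $o$ and $r$ are neither consecutive nor on opposite sides. In that case $E\le H$, and $E=0$ if $i$ forms a run by itself. If $r$ is on the opposite side, then $c(i,r)\le0$. In that case $E\le H+\min(\ell_o,\ell_r)$ if $o$ is a node with the color of $r$, and $E\le0$ otherwise.

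For $a$ and $b$, the position $o$ is an endpoint, so the gain is at most $0$. For $b'$ and $y_1$, it is an endpoint or has level $0$, so the gain is at most $H$. The first node of a set run has gain at most $H+T$. Its gain is at most $H+q$ unless $r=y_{q+1}$, which proves (3).

Now let $i$ have a predecessor. If $o\ne i^-$, the gain is at most $H+T=2H-W$, which proves (1). If $o=i^-$, the gain is at most $2H+\ell_{i^-}$. When $\ell_{i^-}\ge1$, equality requires $r$ to be as described in (2). □

## 3 K-LEARN is NP-Complete for a Prior Network with No Arcs

Suppose now that the variables are independent under $P$. Equation 1 becomes
$$M(D,G)=f(G)\prod_lP(C_l),$$
where
$$f(G)=\prod_i\frac{f(\Pi_i\cup\{x_i\})}{f(\Pi_i)},\qquad f(S)=\prod_l\left(1+\frac{n_l(S)}{N'P(C_l[S])}\right).\tag{3}$$
It suffices to maximize $f(G)$. We show that with eight cases, small differences among the prior marginals turn this into a geometric problem. Throughout this section $K\ge2$ is fixed and finite, and constants may depend on $K$.

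### 3.1 Reduction from a Geometric Problem to K-LEARN

Call a structure *full* if, in some topological order, the $j$th node has exactly $\min(j-1,K)$ parents. When the nodes are points of Euclidean space, the *cost* of a structure is the sum of the squared lengths of its edges. Distinct nodes may occupy the same point.

**Lemma 6** *Given $n>K$ points in $\mathbb R^3$ and a positive integer $\tau$, it is NP-hard to distinguish instances in which some full structure costs at most $\tau$ from those in which every full structure costs at least $\tau+3$. This holds when $\tau$ is polynomially bounded and the coordinates are ratios of polynomially bounded integers.*

Given such an instance, apply the isometry
$$(\xi_1,\xi_2,\xi_3)\mapsto\tfrac12(\xi_1+\xi_2+\xi_3,\ \xi_1-\xi_2-\xi_3,\ -\xi_1+\xi_2-\xi_3,\ -\xi_1-\xi_2+\xi_3).$$
We obtain points $z_1,\dots,z_n\in\mathbb R^4$, each with coordinate sum zero. Let $R\ge1$ be a polynomially bounded integer with $|z_i|\le R$ for all $i$. For a small $\epsilon>0$ chosen below, define
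$$u_{it}=9\left(1+\epsilon z_{it}+\tfrac5{64}\epsilon^2|z_i|^2\right),\qquad t=1,\dots,4.$$

Variable $x_i$ has five states. State $t\le4$ has prior probability $1/u_{it}$, and the fifth state has the remainder. We set $N'=3^{2K+1}$. For each $t\le4$, the database contains two copies of the case $(t,\dots,t)$. Equation 3 gives
$$f(S)=\prod_{t=1}^4\Bigl(1+\frac1{N'}\prod_{x_i\in S}u_{it}\Bigr)\qquad(S\ne\emptyset),\tag{4}$$
and $f(\emptyset)=\prod_{l=0}^7(1+l/N')$.

**Lemma 7** *Let $f$ satisfy Equation 4, and let $f(\emptyset)$ be any rational constant that is at least $(1+1/N')^4$. There are a constant $\eta>0$ and a number $A$, independent of $G$, such that the following hold when $\epsilon R$ is below a suitable constant. If $G$ is full, then*
$$\ln f(G)=A-\tfrac3{32}\epsilon^2\operatorname{cost}(G)+O(n\epsilon^3R^3).$$
*If $G$ has at most $K$ parents per node and is not full, then*
$$\ln f(G)\le A-\eta+O(n\epsilon R).$$
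*Polynomially many digits of $A$ can be computed in polynomial time.*

Both lemmas are proved in Section 3.3.

### 3.2 Proof of NP-Hardness

**Theorem 8** *For every fixed $K\ge2$, K-LEARN is NP-complete with eight cases, five-state variables, and a prior network with no arcs. This holds when $N'$ is a constant and every parameter of the prior network is a ratio of polynomially bounded integers lying in $[1/10,3/5]$.*

**Proof:** Take $\epsilon=1/(CnR^3\tau)$ for a sufficiently large integer constant $C$. Then every $u_{it}$ lies in $(8,10)$. The first error term in Lemma 7 is at most $\epsilon^2/32$ in absolute value. The second error term and $\epsilon^2(3\tau+8)/32$ are each at most $\eta/2$.

If some full structure costs at most $\tau$, it satisfies
$$\ln f(G)\ge A-\epsilon^2(3\tau+1)/32.$$
If every full structure costs at least $\tau+3$, then every structure with at most $K$ parents per node satisfies
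$$\ln f(G)\le A-\epsilon^2(3\tau+8)/32.$$
These bounds differ by an inverse polynomial. We can therefore compute, in polynomial time, a rational whose logarithm lies strictly between them. Multiplying it by $\prod_lP(C_l)$ gives the threshold $p$. □

The chain in Section 2 has exponentially small transition probabilities. For trees, hardness with one case does not require such parameters.

**Corollary 9** *For every fixed $K\ge2$, K-LEARN is NP-complete with one case and a naive Bayes prior network having a sixteen-state root, binary leaves, and parameters that are ratios of polynomially bounded integers.*

**Proof:** Keep the numbers $u_{it}$ and $N'$ above. The states of the root $h$ are the subsets $X\subseteq\{1,2,3,4\}$. Set
$$P(h=X)\propto (N')^{-|X|},\qquad P(x_i=1\mid h=X)=10^{-4}\prod_{t\in X}u_{it}.$$
The case has $h=\emptyset$ and every $x_i=1$.

The state $\emptyset$ minimizes $P(x_i=1\mid h)$ for every $i$. Hence a leaf that has $h$ as a parent does at least as well with no parents, and $h$ does best with no parents. Some optimal structure therefore leaves $h$ isolated.

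The probability that all leaves in $S$ equal one is a constant times $10^{-4|S|}$ times the right side of Equation 4, including for $S=\emptyset$. So the score is proportional to $f(G)$ with $f(\emptyset)=(1+1/N')^4$, and the proof of Theorem 8 applies. □

### 3.3 Proof of Lemmas

**Proof of Lemma 6:** FEEDBACK VERTEX SET asks whether at most $\kappa$ vertices meet every cycle of a directed graph. It is NP-complete for graphs of in-degree at most two (Garey and Johnson, 1979, problem GT7). We may assume there are no loops or parallel arcs. Let $\sigma=K(K+1)/2$. Take $2\sigma$ disjoint copies of the graph and multiply $\kappa$ by $2\sigma$. The minimum size of a feedback vertex set is now either at most $\kappa$ or at least $\kappa+2\sigma$.

Number the vertices $1,\dots,q$ and add a vertex $0$. For $v\ge1$, let $a(v)$ and $b(v)$ be the in-neighbors of $v$, with $0$ replacing any that is missing. Thus $a(v)\ne b(v)$ unless both are $0$.

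*Construction.* We use rows of closely spaced points, a standard device in geometric reductions (Garey et al., 1977). For each $v\ge1$, place five *ports* and three *relays* on the first coordinate axis.

| Coordinate minus $20v$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $8$ | $9$ | $10$ |
|---|---|---|---|---|---|---|---|---|
| Object | port of $a(v)$ | relay | port of $v$ | relay | port of $b(v)$ | port of $v$ | relay | port of $0$ |

The first two relays form the *gate* of $v$, and the third is its *bypass*.

For $0\le v\le q$, the *wire* $\Gamma_v$ contains the segment from $(0,2v+2,2)$ to $(20q+10,2v+2,2)$. For each port $(\xi,0,0)$ of $v$, it also contains the segments joining $(\xi,0,0)$ to $(\xi,2v+2,0)$ to $(\xi,2v+2,2)$.

The wires are disjoint trees in the grid of spacing two, so different wires are at distance at least two. A relay is at distance one from the wires of its two neighboring ports, and at least two from every other wire. The relays in one gate are at distance two. Any other two relays are at distance at least eight.

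Let $\Lambda$ be the total length of the wires, and put $\theta=1/(K^2\Lambda)$. Place $K$ nodes at each wire point whose coordinates are multiples of $\theta$, and $K-1$ nodes at each relay. Set
$$\tau=q(4\sigma-3)+3\kappa+1.$$

*Upper bound.* We build a full structure by adding all the nodes at one point consecutively. The $j$th of them takes the preceding $j-1$ as parents, and needs $K-j+1$ further parents. The costs are as follows.

* A relay next to a completed wire costs $K+(K-1)+\dots+2=\sigma-1$.
* The port of $v$ inside a completed gate costs $\sigma$, since the gate has $2K-2\ge K$ nodes.
* The port of $v$ next to a completed bypass costs $\sigma+3$, once $\Gamma_0$ is complete. Its first node takes one parent from $\Gamma_0$, at distance two.
* Once one point of a wire is present, we complete the wire by traversing the tree. Each new node takes the $K$ nodes at the previous point as parents. Over all wires, this costs $K^2\theta^2\Lambda/\theta=1$.

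Let $Y$ be a feedback vertex set with $|Y|\le\kappa$. Start with the $K$ nodes at one point of $\Gamma_0$, at no cost, and complete $\Gamma_0$. Add all bypasses, and enter the wires of $Y$ through them. Process the remaining vertices in topological order, adding the gate and then the wire of each. Finally add the gates of $Y$. The total cost is at most $\tau$.

*Lower bound.* Take a full structure and an order witnessing that it is full. Give its first $K$ nodes fictitious parents, each of cost four, so that every node has $K$ parents. This adds $4\sigma$ to the cost. Call a parent *far* if it is fictitious or at distance at least two.

For $j\le K$, the $j$th node of a wire or relay has at least $K-j+1$ parents outside that wire or relay. Each costs at least one. Hence, for $v\ge1$, the edges entering $\Gamma_v$ and the three relays of $v$ cost at least $4\sigma-3$. Call $v$ *paid* if the first node of $\Gamma_v$, or the first node of either relay in its gate, has a far parent. In that event the bound increases by three. If $Y$ is the set of paid vertices, then
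$$\operatorname{cost}(G)\ge q(4\sigma-3)+3|Y|-4\sigma.\tag{5}$$

Suppose $v\ge1$ is not paid, and let $x$ be the first node of $\Gamma_v$. All $K$ parents of $x$ are relay nodes at distance less than two. They come from at least two relays, which must form the gate of some $w$. Then $v\in\{w,a(w)\}\cap\{w,b(w)\}$, so $v=w$.

The first node of each of these two relays precedes $x$ and has no far parent. Its parents therefore lie in a neighboring wire. They cannot lie in $\Gamma_v$, whose first node is $x$. Thus both $\Gamma_{a(v)}$ and $\Gamma_{b(v)}$ begin before $\Gamma_v$.

It follows that no cycle consists of unpaid vertices, so $Y$ is a feedback vertex set. If all such sets have size at least $\kappa+2\sigma$, Equation 5 gives a cost of at least $\tau+2\sigma-1\ge\tau+3$. □

**Proof of Lemma 7:** Let $g(s)=\ln(1+e^s/N')$. Put $\gamma_k=4g(k\ln9)$ for $k\ge1$, and $\gamma_0=\ln f(\emptyset)\ge4g(0)$. Define
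$$A=\gamma_K-\gamma_0+(n-K)(\gamma_{K+1}-\gamma_K)+\tfrac3{32}\epsilon^2\bigl(K-\tfrac12\bigr)\sum_i|z_i|^2.$$
This number can be computed as claimed.

For $|S|\le K+1$ we have $\ln f(S)=\gamma_{|S|}+O(\epsilon R)$. Since $g$ is strictly convex, the differences $\gamma_{k+1}-\gamma_k$ increase strictly for $0\le k\le K$. Let $\eta$ be the smallest increase. The $j$th node of a topological order has at most $\min(j-1,K)$ parents, and in a structure that is not full some node has fewer. This proves the bound for such structures.

For full structures, let $\zeta_{it}=\ln(u_{it}/9)=\epsilon z_{it}+O(\epsilon^2R^2)$. Because the coordinates of $z_i$ sum to zero,
$$\sum_t\zeta_{it}=\bigl(\tfrac5{16}-\tfrac12\bigr)\epsilon^2|z_i|^2+O(\epsilon^3R^3)=-\tfrac3{16}\epsilon^2|z_i|^2+O(\epsilon^3R^3).$$
Let $Q(S)=\sum_{x_i\in S}|z_i|^2$, and let $\Delta(S)$ be the sum of $|z_i-z_j|^2$ over unordered pairs in $S$. Then $\bigl|\sum_{x_i\in S}z_i\bigr|^2=|S|Q(S)-\Delta(S)$.

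By the choice of $N'$, the derivative $g'$ is $1/4$ at $K\ln9$ and $3/4$ at $(K+1)\ln9$. At both points $g''=3/16$. For $|S|\in\{K,K+1\}$, Taylor's theorem gives
$$\begin{aligned}\ln f(S)&=\gamma_{|S|}-\tfrac3{16}\epsilon^2g'(|S|\ln9)\,Q(S)+\tfrac3{32}\epsilon^2\bigl(|S|Q(S)-\Delta(S)\bigr)+O(\epsilon^3R^3)\\&=\gamma_{|S|}+\tfrac3{32}\epsilon^2\Bigl(\bigl(K-\tfrac12\bigr)Q(S)-\Delta(S)\Bigr)+O(\epsilon^3R^3).\end{aligned}$$

The first $K$ nodes of a full structure form a complete graph on a set $S_0$. Their contributions to $\ln f(G)$ telescope to $\ln f(S_0)-\gamma_0$, and their edges cost $\Delta(S_0)$. Each later node $x_i$ contributes
$$\gamma_{K+1}-\gamma_K+\tfrac3{32}\epsilon^2\Bigl(\bigl(K-\tfrac12\bigr)|z_i|^2-\sum_{x_j\in\Pi_i}|z_i-z_j|^2\Bigr)+O(\epsilon^3R^3).$$
Summing these contributions proves the lemma. □

## 4 Where the Hardness Begins

We first show that the three states in Theorem 5 are necessary, unless P = NP.

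**Theorem 10** *With one case and a prior network that is a chain of binary variables, K-LEARN is polynomial for every $1\le K\le\infty$. For $K=\infty$, the same holds for any forest of binary variables with at most one parent per node.*

**Proof:** Working down from the roots, rename the states so that each variable is at least as likely to be one when its parent is one as when its parent is zero. Every conditional table is then log-supermodular, and so is their product:
$$P(u\vee v)P(u\wedge v)\ge P(u)P(v).$$
This property survives conditioning on the values of any variables. The FKG inequality (Fortuin et al., 1971) states that increasing functions are nonnegatively correlated under such a distribution.

Let $U_0$ and $U_1$ be the variables observed to be zero and one. By the FKG inequality, a local score does not decrease when we delete a parent from the other class or add a parent from the same class. Fix a topological order of any structure. Each local score is at most its value when the parents are exactly the earlier members of the same class. The chain rule now gives
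$$M(D,G)\le P(C_1[U_0])\,P(C_1[U_1]).$$
Two complete graphs, on $U_0$ and on $U_1$, attain this bound. If the prior network is a chain, the Markov property shows that it is also attained by the two paths that visit $U_0$ and $U_1$ in chain order. □

We next determine how many cases are needed for hardness when the prior network has no arcs and $K=\infty$. In the next two proofs, local scores refer to the factors of $f(G)$ in Equation 3.

**Theorem 11** *With at most two cases and a prior network with no arcs, K-LEARN is polynomial for every $1\le K\le\infty$.*

**Proof:** With one case, all structures tie. With two, let $V$ be the set of variables on which the cases agree. Give $x_i\in V$ the weight $w_i=-\ln P(C_1[\{x_i\}])\ge0$, and let $g(s)=\ln(1+e^s/N')$. Then $\ln f(S)=g(\sum_{x_i\in S}w_i)$ if $S\subseteq V$, and $f(S)=1$ otherwise.

A node outside $V$ has local score at most one, and the first such node in a topological order has local score at most $1/f(\emptyset)$. A path through $U\setminus V$ attains these bounds. A node of $V$ with a parent outside $V$ has local score one, and does at least as well with no parents. We may therefore optimize over $V$ separately, taking $K\le n$.

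Since $g$ is convex, for a fixed order each node does best by taking the $K$ heaviest earlier nodes, or all of them if there are fewer. We claim that an order of nonincreasing weight is optimal.

Suppose $x_i$ immediately precedes $x_j$ and $w_i<w_j$. Among the nodes before both, let $s$ be the sum of the $K-1$ largest weights and $t$ the $K$th largest, padding with zeros. Exchanging $x_i$ and $x_j$ affects only their own local scores. If $w_i\le t$, the score of $x_j$ is unchanged and that of $x_i$ does not decrease. If $w_i>t$, the logarithm of the total score changes by
$$\bigl[g(s+w_j+t)-g(s+w_j)\bigr]-\bigl[g(s+w_i+t)-g(s+w_i)\bigr],$$
which is nonnegative by convexity. Thus sorting yields an optimal structure. □

**Theorem 12** *For $K=\infty$, K-LEARN is NP-complete with three cases, binary variables, and a prior network with no arcs.*

**Proof:** SUBSET PRODUCT asks whether some subcollection of given integers $u_1,\dots,u_q\ge2$ has product $B$. It is NP-complete (Garey and Johnson, 1979, problem SP14).

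Take variables $X=\{x_1,\dots,x_q\}$ with $P(x_i=1)=1/u_i$, and one more variable $y$ with $P(y=1)=1/10$. Every $x_i$ is one in all three cases, and $y$ takes the values $1,1,0$. Put $N'=2B$. For $S\subseteq X$, write $s(S)=\frac1{N'}\prod_{x_i\in S}u_i$. With $s=s(S)$, Equation 3 gives
$$f(S)=(1+s)(1+2s),\qquad f(S\cup\{y\})=1+10s.$$
The local score of $y$ with parents $S$ is therefore
$$\phi(s)=\frac{1+10s}{(1+s)(1+2s)}.$$
Its derivative has the sign of $(1-2s)(7+10s)$. Hence $\phi$ increases to its unique maximum $\phi(1/2)=2$ and then decreases. Let $\Phi=f(X)/f(\emptyset)$. We claim that
$$\max_Gf(G)=\Phi\max_{S\subseteq X}\phi(s(S)).\tag{6}$$
The right side is attained by a complete graph on $X$, with $y$ a child of the best set $S$.

For the converse, take any structure and renumber $X$ in topological order. For $\lambda>0$ and $u\ge1$, the ratio $(1+\lambda su)/(1+\lambda s)$ is nondecreasing in $s$. We may therefore give each $x_j$ all of $x_1,\dots,x_{j-1}$ as parents, whether or not $y$ is a parent. Writing $s_j=s(\{x_1,\dots,x_j\})$, we obtain
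$$f(G)=\Phi\,\phi(s(\Pi_y))\prod_{j:\,y\in\Pi_j}\frac{\phi(s_j)}{\phi(s_{j-1})}.$$

Suppose exactly $k$ members of $X$ precede $y$, so that the product involves only $j>k$. If $s_k\ge1/2$, every ratio is at most one. If $s_k<1/2$, then $\phi(s(\Pi_y))\le\phi(s_k)$. The sequence $\phi(s_k),\dots,\phi(s_q)$ is unimodal, so its ratios that exceed one telescope, and $f(G)\le\Phi\max_j\phi(s_j)$. This proves Equation 6.

Consequently the threshold $p=2\Phi\prod_lP(C_l)$ is attained exactly when some subcollection has product $B$. □

Two questions remain open for fixed $K\ge2$. With no arcs, we know only that the least number of cases giving hardness is between three and eight. With one case, we do not know the complexity for trees of binary variables other than chains.
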